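\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\hp}{\widehat p}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Stein's phenomenon in affiliation networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the affiliation network model whose sufficient statistic is the degree sequence, the maximum likelihood estimator (MLE) has a well-developed asymptotic theory. We ask how much its fitted probabilities can be improved, under squared error loss, if the risk may not increase at any parameter value. For independent binomials and decomposable contingency tables, no improvement is possible. For one network with $m$ events and $n\ge m$ actors, we prove that the MLE is admissible if and only if $m\le2$ or $m=n=3$. For $m\ge3$ and large $n$, the improvement can be large. At any prescribed bounded parameter, where the MLE has risk of order $n$, a dominating estimator can have exponentially small risk. The largest reduction that can be achieved at all bounded parameters simultaneously has exact order $n/m$.

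\vskip5pt\noindent
\textbf{Key words}: Admissibility; Affiliation networks; Maximum likelihood; Rasch model; Stein's phenomenon

\noindent\textbf{Mathematics Subject Classification:} 62C15, 62F10.
\end{abstract}

\section{Introduction}

An affiliation network records which of $n$ actors take part in which of $m$ events. Its basic statistical model gives each event a popularity and each actor an activity, and takes their sum as the log-odds of membership [Iacobucci and Wasserman (1990)]. Up to a change of sign, this is the Rasch model. The fitted membership probabilities are of direct use, for example as a baseline for deciding whether two events share unusually many actors [Saracco et al. (2017)].

The model is usually fitted by maximum likelihood. Haberman (1977) proved consistency and asymptotic normality for bounded parameters, and Zhang et al. (2017) studied parameters that grow logarithmically. Later work treats sparse designs [Peng et al. (2025)] and covariates [Wu et al. (2026)]. These results leave open whether another estimator is better at every parameter value.

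With $m+n-1$ free parameters, one might expect the phenomenon of Stein (1956). However, the sample space is finite, and the known results for that case point the other way. Johnson (1971) proved that the MLE of any number of binomial probabilities is admissible. Gutmann (1982) proved that admissible rules for separate problems with finite sample spaces remain admissible when the problems are combined. Meeden et al. (1998) proved admissibility of the MLE in decomposable log-linear models. Inadmissibility is known for a nonlinear functional, the binomial variance [Brown et al. (1992)], and for Poisson tables, whose sample space is infinite [Hara and Takemura (2007)]. We know of no such result for the affiliation model.

In this paper, we determine the network sizes for which the MLE is admissible, and we measure the possible improvement. With two events, the MLE is admissible however many actors there are. With three or more events and many actors, a dominating estimator can remove almost all the risk at exponentially many prescribed parameters. It can also remove an amount of order $n/m$ at all bounded parameters, and this order is optimal.

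The key step is an amplification inequality. A calculation for $3\times4$ networks first gives a gain of size $\exp(-Cn^4)$. An argument that leaves out one actor at a time then replaces any gain by its square root, up to a polynomial factor. After $O(\log n)$ repetitions, the initial size no longer matters. The other ingredients are classical: duality between improvements and priors [Stein (1955)], stepwise Bayes arguments [Johnson (1971), Brown (1981)], integrability conditions for Bayes rules [e.g., Berger and Srinivasan (1978)], and the preliminary test estimator of Hodges [Le Cam (1953)].

Section 2 sets up the estimation problem and Section 3 states the theorems. Section 4 contains the $3\times4$ calculation, and Section 5 discusses limitations. The proofs are in the appendix.

\section{Model}

\subsection{Notations}

A network is a matrix $x\in\{0,1\}^{m\times n}$ whose rows are events and whose columns are actors. By symmetry, we take $m\le n$. For a real matrix $z$, write $z_{i+}$ and $z_{+j}$ for its row and column sums, and $\|z\|$ for its Frobenius norm. The degrees of $x$ are $d_i=x_{i+}$ and $b_j=x_{+j}$. For a position $e=(i,j)$, the network $x^e$ is obtained from $x$ by flipping the entry $x_e$. Put $\sigma(t)=e^t/(1+e^t)$.

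\subsection{Estimation in the affiliation network model}

We observe one matrix $X$ of independent Bernoulli variables with means
\[
p_{ij}=\sigma(\alpha_i+\beta_j),\qquad \theta=(\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_{n-1}),\qquad\beta_n=0 .
\]
Let $\cP$ be the closure in $[0,1]^{m\times n}$ of the set of these matrices $p$, and let $\cP_K$ be the subset with $\|\theta\|_\infty\le K$. For $p\in\cP$, the probability $\PP_p(x)$ depends only on the degrees of $x$.

For every $x$, exactly one matrix $\hp(x)\in\cP$ has the same row and column sums as $x$, and it maximizes $\PP_p(x)$ over $\cP$. This is the standard extended MLE of an exponential family with finite support [Barndorff-Nielsen (1978)]. It equals $\sigma(\widehat\alpha_i+\widehat\beta_j)$ whenever a finite MLE of $\theta$ exists. An actor with no memberships gets fitted probabilities zero and does not affect the other estimates. This agrees with the removal of such actors in the data analysis of Zhang et al. (2017).

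The risk of an estimator $\delta$ is
\[
R(p,\delta)=\E_p\|\delta(X)-p\|^2 .
\]
We say that $\delta$ \emph{dominates} $\hp$ if $R(p,\delta)\le R(p,\hp)$ for all $p\in\cP$, with strict inequality somewhere. If no estimator does so, $\hp$ is \emph{admissible}. Risks are continuous in $p$, so using only finite $\theta$ gives the same definitions. Lemma~\ref{lem:deg} below shows that, for fixed $K$, the risk $R(p,\hp)$ is of order $n$ uniformly on $\cP_K$.

\section{Admissibility results}

We begin with the classification, which is proved in Appendix A.

\begin{theorem}\label{thm:class}
Let $m\le n$. The MLE $\hp$ is admissible if and only if $m\le2$ or $m=n=3$. In all other cases, some estimator has strictly smaller risk at every finite $\theta$.
\end{theorem}

The next theorem, proved in Appendix B, gives the order of the best uniform improvement.

\begin{theorem}\label{thm:unif}
Let $3\le m\le n$.

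(i) There are an absolute constant $c>0$ and an estimator $\delta^*$ such that $R(p,\delta^*)\le R(p,\hp)$ on $\cP$ and
\[
R(p,\delta^*)\le R(p,\hp)-c\,e^{-13\|\theta\|_\infty}\frac nm
\qquad\text{whenever}\quad e^{6\|\theta\|_\infty}\le \frac{cn}{\log n}.
\]

(ii) For each $K>0$ there is a constant $C_K$ such that every estimator $\delta$, dominating or not, satisfies
\[
\inf_{p\in\cP_K}\{R(p,\hp)-R(p,\delta)\}\le C_K\frac nm .
\]
\end{theorem}

At prescribed parameters, much more can be gained. The proof is in Appendix C.

\begin{theorem}\label{thm:stein}
For $K>0$ and $\varepsilon\in(0,1)$, there are $c>0$ and $n_0$ with the following property. Let $3\le m\le n$ and $n\ge n_0$, and let $\cT\subset\cP_K$ satisfy $1\le|\cT|\le e^{cn}$. Then some estimator $\delta$ dominates $\hp$ and satisfies
\[
R(p,\delta)\le\varepsilon R(p,\hp)\qquad\text{for all $p\in\cP$ with }\ \min_{q\in\cT}\|p-q\|^2\le cn .
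\]
If $\cT=\{q\}$, then also $R(p,\delta)\le\|p-q\|^2+e^{-cn}$ for these $p$.
\end{theorem}

\begin{remark}
If the events are known to be equally popular, the MLE is $b_j/m$, which is admissible for all $m$ and $n$ by Johnson (1971). With three events of unknown popularity, the model has only two more parameters. Yet for large $n$, Theorem~\ref{thm:unif} removes a fixed fraction of the total risk throughout $\cP_K$, with no increase anywhere. This does not contradict Gutmann (1982), because the fit for one actor now depends on the other actors.
\end{remark}

\begin{remark}
For fixed $K$ and large $n$, one dominating estimator has risk at most $\varepsilon R(p,\hp)$ at all $p\in\cP_K$ whose sequences $(\alpha_i)$ and $(\beta_j)$ are nonincreasing. This class includes the homogeneous networks and the linear designs of Zhang et al. (2017) with $L\le K$. To see this, round the parameters toward zero on a grid of mesh $(c/m)^{1/2}$. This moves $p$ by squared distance at most $cn$ and produces $\exp\{O(\sqrt m\log n)\}=e^{o(n)}$ matrices, which we take as $\cT$.
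\end{remark}

\section{A numerical example}\label{sec:ex}

Here we show that the MLE violates an identity that Bayes estimators satisfy. For a prior $\pi$ on $\cP$, let $M(x)=\int\PP_p(x)\,d\pi(p)$, and let $\delta^\pi(x)$ be the posterior mean of $p$. If $M(x)=0$, put $\delta^\pi(x)=\hp(x)$. Both $M$ and $\delta^\pi$ depend only on the degrees. Integrating the identity $|p_e-x_e|\PP_p(x)=|p_e-x^e_e|\PP_p(x^e)$ gives
\begin{equation}\label{eq:flux}
|\delta^\pi_e(x)-x_e|\,M(x)=|\delta^\pi_e(x^e)-x_e^e|\,M(x^e).
\end{equation}

Take $m=3$ and $n=4$, and describe a network by listing the events of each actor. Consider two ways of adding two memberships:
\begin{gather*}
(\{2\},\{3\},\{1\},\{1\})\to(\{1,2\},\{3\},\{1\},\{1\})\to(\{1,2\},\{2,3\},\{1\},\{1\}),\\
(\{3\},\{2\},\{1\},\{1\})\to(\{2,3\},\{2\},\{1\},\{1\})\to(\{2,3\},\{1,2\},\{1\},\{1\}).
\end{gather*}
The two chains start with the same degrees and end with the same degrees. Denote their degree sequences by $s_0\to s_1\to s_3$ and $s_0\to s_2\to s_3$. If $M(s_0)>0$, four applications of \eqref{eq:flux} show that $\delta=\delta^\pi$ satisfies
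\begin{multline}\label{eq:cycle}
\delta_{11}(s_0)\,\delta_{22}(s_1)\{1-\delta_{21}(s_2)\}\{1-\delta_{12}(s_3)\}\\
=\delta_{21}(s_0)\,\delta_{12}(s_2)\{1-\delta_{11}(s_1)\}\{1-\delta_{22}(s_3)\}.
\end{multline}

Every column of $\hp(s_0)$ is $(\frac12,\frac14,\frac14)^\top$. The other fitted matrices are
\[
\hp(s_1)=\begin{pmatrix}u&1-\frac u3&1-\frac u3&1-\frac u3\\[2pt]1-\frac u2&\frac u6&\frac u6&\frac u6\\[2pt]1-\frac u2&\frac u6&\frac u6&\frac u6\end{pmatrix},\qquad
\hp(s_2)=\begin{pmatrix}1-\frac v2&\frac{2+v}6&\frac{2+v}6&\frac{2+v}6\\[2pt]1-\frac v2&\frac{2+v}6&\frac{2+v}6&\frac{2+v}6\\[2pt]v&\frac{1-v}3&\frac{1-v}3&\frac{1-v}3\end{pmatrix},
\]
\[
\hp(s_3)=\begin{pmatrix}\frac{5-2w}4&\frac{5-2w}4&\frac{1+2w}4&\frac{1+2w}4\\[2pt]w&w&1-w&1-w\\[2pt]\frac{3-2w}4&\frac{3-2w}4&\frac{2w-1}4&\frac{2w-1}4\end{pmatrix}.
\]
Indeed, these have the required margins, and their logits are additive when
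\begin{align*}
12u^3-47u^2+72u-36&=0,&0.932&<u<0.933,\\
12v^3-17v^2+22v-8&=0,&0.482&<v<0.483,\\
24w^3-52w^2+46w-15&=0,&0.705&<w<0.706.
\end{align*}
Each cubic changes sign on the interval shown. For $\delta=\hp$, the two sides of \eqref{eq:cycle}, multiplied by $96$, are
\[
uv(2w-1)<0.186\qquad\text{and}\qquad 4(2+v)(1-u)(1-w)>0.195 .
\]
Hence there is an absolute constant $\eta_0\in(0,0.01)$ such that \eqref{eq:cycle} fails whenever its eight entries are within $\eta_0$ of those of $\hp$.

\section{Summary and discussion}

A finite sample space does not protect the affiliation MLE from Stein's phenomenon. For many actors, the critical number of events is three. The domination in our theorems is exact and holds on the whole parameter space, including sparse and degenerate networks. No upper bound on $n/m$ is needed.

The results have two limitations. First, the constants are not optimized, so we make no claim about the size of the gain for a particular data set. Second, the dominating estimators come from a minimax theorem and have no closed form, although the one in Theorem~\ref{thm:stein} differs from an explicit preliminary test estimator by an exponentially small amount in each entry. It would be useful to have an efficiently computable dominating estimator, and to know the sharp constant in Theorem~\ref{thm:unif}.

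\section*{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $m$ or $n$. For a prior $\pi$, define
\[
\Delta=\Delta(\pi)=\sum_xM(x)\|\delta^\pi(x)-\hp(x)\|^2 .
\]
Every estimator $\delta$, even one with entries outside $[0,1]$, satisfies
\begin{equation}\label{eq:regret}
\int\{R(p,\hp)-R(p,\delta)\}\,d\pi=\Delta-\sum_xM(x)\|\delta(x)-\delta^\pi(x)\|^2\le\Delta .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $A$ be a set of networks and $\gamma>0$. If $\Delta\ge\gamma M(A)$ for every prior, then some estimator $\delta$ with entries in $[0,1]$ satisfies $R(p,\delta)\le R(p,\hp)-\gamma\PP_p(A)$ on $\cP$.
\end{lemma}

\begin{proof}
The function $\int\{R(p,\hp)-R(p,\delta)-\gamma\PP_p(A)\}\,d\pi$ is continuous, concave in $\delta$ and affine in $\pi$. Both arguments range over compact convex sets. By \eqref{eq:regret}, its maximum over $\delta$ is nonnegative for every $\pi$. The minimax theorem gives the result.
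\end{proof}

Define the seminorm $\|\cdot\|_*$ and the function $\nu$ by
\[
\|z\|_*^2=\frac1n\sum_iz_{i+}^2+\frac1m\sum_jz_{+j}^2,\qquad
\nu(p)=\Big(\frac1m+\frac1n\Big)\sum_{i,j}p_{ij}(1-p_{ij}).
\]
Then $\|z\|_*^2\le2\|z\|^2$ and $\nu(p)\le n/2$. For every matrix $q$,
\begin{equation}\label{eq:star}
\|\hp-q\|_*=\|X-q\|_*,\qquad \E_p\|X-q\|_*^2=\|p-q\|_*^2+\nu(p).
\end{equation}

\begin{lemma}\label{lem:deg}
There is $C_0=C_0(K)$ such that $\|p-q\|^2\le C_0\|p-q\|_*^2$ for all $p\in\cP$ and $q\in\cP_K$. Consequently, $\nu(q)/2\le R(q,\hp)\le C_0\nu(q)$.
\end{lemma}

\begin{proof}
By continuity, assume that $p$ has finite parameters. Write the difference of the logits of $p$ and $q$ as $a_i+a'_j$, where $0$ is a median of the $a_i$. Let $f_i$ and $g_j$ be the truncations of $a_i$ and $a_j'$ to $[-1,1]$, and put $z=p-q$. Both $z_{ij}$ and $f_i+g_j$ have weakly the sign of $a_i+a'_j$, and
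\[
|f_i+g_j|\le\min(|a_i+a'_j|,2)\le C|z_{ij}|,\qquad |z_{ij}|\le|f_i|+|g_j| ,
\]
where $C$ depends on $K$. Put $S=\sum_{i,j}(f_i+g_j)^2$ and $T=n\sum_if_i^2+m\sum_jg_j^2$. Then
\[
S\le C\sum_{i,j}z_{ij}(f_i+g_j)\le C\|z\|_*T^{1/2}.
\]
For each $j$, at least $m/2$ indices $i$ have $f_ig_j\ge0$. Hence $m\sum g_j^2\le2S$ and $n\sum f_i^2\le2S+2m\sum g_j^2\le6S$. So $T\le8S$, and $\|z\|^2\le2T\le C\|z\|_*^2$. The last assertion follows from \eqref{eq:star}.
\end{proof}

For $m\ge3$, let $\cA_k$ be the set of networks in which every three rows display each of the eight binary patterns in at least $k$ columns. Changing one column of a member of $\cA_k$ gives a member of $\cA_{k-1}$. If at least $n'$ columns of $p$ have all their entries in $[\rho,1-\rho]$, Chernoff's bound and a union bound give
\begin{equation}\label{eq:chern}
\PP_p(X\notin\cA_k)\le2n^3\exp(-\rho^3n'/8)\qquad\text{for }k\le\rho^3n'/2 .
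\end{equation}

Call $x$ a \emph{core network} if four of its columns are $\{2\},\{3\},\{1\},\{1\}$ and each other column is constant.

\begin{lemma}\label{lem:seed}
Let $m\ge3$ and $n\ge\max(m,4)$. There is an absolute constant $C$ such that, for every prior, $M(x)\le e^{Cn^4}\Delta$ for each core network $x$, and $M(\cA_2)\le e^{Cn^4}\Delta$.
\end{lemma}

\begin{proof}
Put $\eta=\min(\eta_0,2^{-mn-1})$. Call $x$ \emph{good} if every entry of $\delta^\pi(x)-\hp(x)$ is at most $\eta$ in absolute value. If $x$ is not good, then $\Delta\ge\eta^2M(x)$. On the other hand, \eqref{eq:flux} shows that
\begin{equation}\label{eq:step}
M(x^e)\ge\eta M(x)\quad\text{if $x$ is good and }|\hp_e(x)-x_e|\ge2\eta .
\end{equation}

Let $x$ be a core network with $M(x)>0$. Run the two chains of Section~\ref{sec:ex} in its $3\times4$ block. Along them, $\hp$ equals the displayed matrices on the block and equals $x$ elsewhere. Indeed, these matrices have the correct margins. They belong to $\cP$, as we see by giving the other rows the parameter $-t$ and the other columns the parameters $\pm t^2$, and letting $t\to\infty$.

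Since $\delta^\pi$ satisfies \eqref{eq:cycle}, one of $s_0,s_1,s_2,s_3$ is not good. Each membership added in the chains has fitted probability above $0.15$ before it is added. By \eqref{eq:step}, the first $s_k$ that is not good has $M(s_k)\ge\eta^2M(x)$. Thus $\Delta\ge\eta^4M(x)$.

Next, call an entry $e$ of a network $x$ \emph{flexible} if it lies in a submatrix $\left(\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Switching this submatrix gives a network $x'$ with the same degrees and $x'_e\ne x_e$. Therefore
\[
|\hp_e(x)-x_e|\ge\PP_{\hp(x)}(x')=\PP_{\hp(x)}(x)\ge2^{-mn}\ge2\eta,
\]
because $\hp(x)$ has at least the likelihood of $p\equiv1/2$.

Every $x\in\cA_2$ can be turned into a core network by at most $mn$ flips of flexible entries. To do this, let $J$ be the set of columns that are not constant on rows $1,2,3$, and proceed in three steps.
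\begin{enumerate}
\item For $j\notin J$, let $a$ be the common value of its first three entries, and flip every $x_{ij}\ne a$. This entry is flexible by rows $1,i$ and a column with pattern $(1-a,a,a)$ on rows $(1,2,i)$. That column is in $J$ and has not been changed.
\item For $j\in J$ and $i>3$, flip every $x_{ij}=1$. Choose distinct $l,l'\le3$ with $x_{lj}=0$. The entry is flexible by rows $l,i$ and a column that originally had pattern $(1,0,0)$ on rows $(l,l',i)$. That column is in $J$ and still has this pattern.
\item Keep four columns equal to $\{2\},\{3\},\{1\},\{1\}$, and flip all ones in the other columns $j\in J$. Each such column has $x_{lj}=0$ for some $l\le3$, so its ones are flexible by the kept column $\{l\}$.
\end{enumerate}

Follow this path until the first network that is not good, or until its end. By \eqref{eq:step} and the bound for core networks, $\Delta\ge\eta^{mn+4}M(x)$. Summing over at most $2^{mn}$ networks completes the proof.
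\end{proof}

\subsection*{Appendix A: Proofs for Theorem \ref{thm:class}}

\begin{proof}[\bf Proof of Theorem \ref{thm:class}]
Suppose that $m\ge3$ and $n\ge4$, and fix a core network $x$. Lemmas~\ref{lem:dual} and~\ref{lem:seed} give an estimator that reduces the risk by at least $e^{-Cn^4}\PP_p(x)$. This is positive at every finite $\theta$.

In the remaining cases, suppose that $\delta=\hp+h$ has risk nowhere larger than that of $\hp$. With $F(x,p)=\langle h(x),p-\hp(x)\rangle$, this means that
\begin{equation}\label{eq:dom}
2\sum_x\PP_p(x)F(x,p)\ge\sum_x\PP_p(x)\|h(x)\|^2\qquad\text{for all }p\in\cP .
\end{equation}
We must show that $h=0$. If the binary matrix $x$ itself belongs to $\cP$, then $\hp(x)=x$, and taking $p=x$ gives $h(x)=0$. This settles $m=1$.

\emph{The case $m=2$.} We use induction on the number $r$ of nonconstant columns; the case $r=0$ was just treated. Fix a set $J$ of $r$ columns, and fix constant values for the other columns. Let $p(t)\in\cP$ have these fixed columns outside $J$, and the column $(t,1-t)^\top$ throughout $J$.

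Suppose that $x$ agrees with $p(t)$ outside $J$ and has, in $J$, $k$ columns $(1,0)^\top$ and $r-k$ columns $(0,1)^\top$. Then
\[
\hp(x)=p(k/r),\qquad\PP_{p(t)}(x)=t^{2k}(1-t)^{2(r-k)}.
\]
If $k=0$ or $k=r$, then $x\in\cP$ and $h(x)=0$. So, by induction, only these $x$ with $0<k<r$ contribute to \eqref{eq:dom} at $p(t)$. Integrate against $dt/\{t(1-t)\}$. The left side vanishes, because $p(t)$ is affine and the $\mathrm{Beta}(2k,2r-2k)$ distribution has mean $k/r$. Hence $h(x)=0$ for these $x$ too.

\emph{The case $m=n=3$.} Suppose that $h\ne0$. Then $\hp+h/2$ has strictly smaller risk than $\hp$ at every finite $\theta$. This remains true after conditioning on the degrees and averaging over row and column permutations, transposition and complementation. We may therefore assume that $h\neq0$ is a function of the degrees and is equivariant under these operations. In particular, $F(1-x,1-p)=F(x,p)$.

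The argument for $m=2$, with one row or column held constant, shows that $h(x)=0$ if $x$ has a constant row or column. Up to symmetry, two degree sequences remain:
\[
s_A=(1,1,1;1,1,1),\qquad s_B=(2,1,1;2,1,1).
\]
At $s_A$, we have $\hp\equiv1/3$, and all entries of $h$ equal some number $h_0$. At $s_B$,
\[
\hp=\begin{pmatrix}y&1-y/2&1-y/2\\1-y/2&y/4&y/4\\1-y/2&y/4&y/4\end{pmatrix},\qquad y^4=(1-y)(4-y)(2-y)^2,\quad 0.8<y<0.9 .
\]
By equivariance, $F(s_B,p)$ is an affine function $\Lambda$ of three numbers: $p_{11}$, the mean of $p_{12},p_{13},p_{21},p_{31}$, and the mean of the other four entries. Moreover, $\Lambda(y,1-y/2,y/4)=0$.

Take $p_{ij}=\sigma\{t(\alpha_i+\beta_j)\}$ in \eqref{eq:dom}. Divide by the largest probability of a network with all degrees in $\{1,2\}$, and let $t\to\infty$. Among these networks, only the maximizers of $\sum\alpha_id_i+\sum\beta_jb_j$ survive. We use four directions.
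\begin{itemize}
\item For $\alpha=(-1,-1,-1)$ and $\beta=0$, only $s_A$ survives and $p\to0$. Thus $h_0\le0$.
\item For $\alpha=\beta=(1,-2,-2)$, only $s_B$ survives. Thus $\Lambda(1,0,0)\ge0$.
\item For $\alpha=\beta=(2,-1,-1)$, only $s_B$ survives. Thus $\Lambda(1,1,0)\ge0$.
\item For $\alpha=(1,0,0)$ and $\beta=(0,0,-1)$, the survivors are $(2,1,1;2,1,1)$, $(2,1,1;1,2,1)$, $(2,2,1;2,2,1)$ and $(2,1,2;2,2,1)$. The rows of $p$ tend to $(1,1,\frac12)$, $(\frac12,\frac12,0)$ and $(\frac12,\frac12,0)$. For each survivor, $F$ tends to $\Lambda(1,\frac58,\frac14)$, which is therefore nonnegative.
\end{itemize}
Now
\[
\big(y,1-\tfrac y2,\tfrac y4\big)=2(1-y)\big(\tfrac12,\tfrac12,\tfrac12\big)+(5y-4)\big(1,\tfrac58,\tfrac14\big)+\tfrac{4-3y}8(1,0,0)+\tfrac{20-21y}8(1,1,0),
\]
and the four weights are positive and sum to one. Hence $\Lambda(\frac12,\frac12,\frac12)\le0$. At $p\equiv1/2$ we also have $F(s_A,p)=3h_0/2\le0$. So the left side of \eqref{eq:dom} is nonpositive at this $p$. This forces $h=0$, a contradiction.
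\end{proof}

\subsection*{Appendix B: Proofs for Theorem \ref{thm:unif}}

We first prove the amplification inequality.

\begin{lemma}\label{lem:amp}
For $m\ge3$, every $k\ge1$ and every prior,
\[
M(\cA_k)^2\le\frac{9mn}{4k^2}\,\Delta\,M(\cA_{k-1}).
\]
\end{lemma}

\begin{proof}
Let $G_j(x)=1$ if some replacement of column $j$ puts $x$ in $\cA_k$, and let $G_j(x)=0$ otherwise. Then $G_j$ does not depend on column $j$, and $1_{\cA_k}\le G_j\le1_{\cA_{k-1}}$. Define $h_{ij}=G_j\cdot(1/2-b_j/m)$. Since $\hp_{+j}=b_j$ and the columns are independent,
\[
\E_p\langle h,\hp-p\rangle=-\frac1m\sum_j\E_p(G_j)\Var_p(b_j)=-\frac1{2m}\E_p\sum_jG_j\sum_i|X_{ij}-p_{ij}| .
\]
The second equality uses $\E_p|X_{ij}-p_{ij}|=2p_{ij}(1-p_{ij})$.

Any two rows of $p\in\cP$ are ordered entrywise, say $p_{ij}\ge p_{lj}$ for all $j$. If $x\in\cA_k$, at least $2k$ columns have $(x_{ij},x_{lj})=(0,1)$. In each of them, $|x_{ij}-p_{ij}|+|x_{lj}-p_{lj}|\ge1$. Using $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of rows, we get $\sum_{i,j}|x_{ij}-p_{ij}|\ge2mk/3$. Therefore
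\[
\E_p\langle h,\hp-p\rangle\le-\frac k3\PP_p(\cA_k),\qquad\E_p\|h\|^2\le\frac{mn}4\PP_p(\cA_{k-1}).
\]
Applying \eqref{eq:regret} to $\hp+th$ with $t\ge0$ gives
\[
\Delta\ge\frac{2kt}3M(\cA_k)-\frac{mnt^2}4M(\cA_{k-1}).
\]
Maximizing over $t$ proves the lemma.
\end{proof}

\begin{proposition}\label{prop:gain}
Let $3\le m\le n$, and let $\ell\ge4\log_2n$ be an integer. There is an estimator $\delta^{(\ell)}$ with entries in $[0,1]$ such that
\[
R(p,\delta^{(\ell)})\le R(p,\hp)-c\,\frac{\ell^2}{mn}\,\PP_p(\cA_{2\ell})\qquad\text{for all }p\in\cP,
\]
where $c>0$ is an absolute constant.
\end{proposition}

\begin{proof}
We may assume that $16\ell\le n$, since otherwise $\cA_{2\ell}$ is empty. Put $D=9mn/(4\ell^2)$. By Lemma~\ref{lem:dual}, it suffices to show that $M(\cA_{2\ell})\le CD\Delta$ for every prior. If $\Delta=0$, this follows from Lemma~\ref{lem:seed}.

Otherwise, put $z_k=M(\cA_k)/(D\Delta)$. Lemma~\ref{lem:seed} and $1/D\le n$ give $z_\ell\le e^{Cn^4}$. Lemma~\ref{lem:amp} gives $z_k\le z_{k-1}^{1/2}$ for $k>\ell$. Hence $z_{2\ell}\le\exp(Cn^42^{-\ell})\le e^C$.
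\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:unif}]
(i) For each integer $k\ge1$, put $\rho_k=e^{-2k}/2$ and $\ell_k=\lfloor\rho_k^3n/4\rfloor$. Matrices in $\cP_k$ have entries in $[\rho_k,1-\rho_k]$. Suppose that $e^{6k}\le c_0n/\log n$, where $c_0$ is a sufficiently small absolute constant. Then $\ell_k\ge\max(4\log_2n,\rho_k^3n/8)$, and \eqref{eq:chern} gives $\PP_p(\cA_{2\ell_k})\ge1/2$ on $\cP_k$. So $\delta_k=\delta^{(\ell_k)}$ never increases the risk, and reduces it by at least $ce^{-12k}n/m$ on $\cP_k$.

For all other $k$, put $\delta_k=\hp$. Let $\delta^*=\sum_{k\ge1}2^{-k}\delta_k$. The claim follows from convexity of the risk, using the term $k=\lfloor\|\theta\|_\infty\rfloor+1$.

(ii) Constants now depend on $K$. Let $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_n$ be independent with density $\lambda(t)=(2/K)\cos^2(\pi t/K)$ on $[-K/2,K/2]$. Shifting the parameters to make $\beta_n=0$ shows that the induced prior is supported on $\cP_K$. By \eqref{eq:regret}, it suffices to prove that $\Delta\le Cn/m$. Expectations below refer to the joint law of the unshifted parameters and $X$.

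Integration by parts gives $d_i-\delta^\pi_{i+}=-\E\{\lambda'(\alpha_i)/\lambda(\alpha_i)\mid X\}$, and similarly for the columns. Since $\lambda$ has finite Fisher information,
\begin{equation}\label{eq:marg}
\E\|X-\delta^\pi\|_*^2\le C(m/n+n/m)\le Cn/m .
\end{equation}

Let $p'$ be a posterior draw that is conditionally independent of $p$ given $X$, and put $z=p-p'$. The pairs $(p,X)$ and $(p',X)$ have the same law. Writing $z=(X-p')-(X-p)$, we get $\E z_{i+}^4\le Cn^2$ and $\E z_{+j}^4\le Cm^2$. Lemma~\ref{lem:deg} and Minkowski's inequality then give $\E\|z\|^4\le Cn^2$.

Write the difference of the logits of $p$ and $p'$ as $\xi_{ij}=a_i+a_j'$, with $\sum_ja_j'=0$. By the mean value theorem, $z_{ij}=v_{ij}\xi_{ij}$ with $c\le v_{ij}\le1/4$. In particular, $n\sum a_i^2+m\sum(a_j')^2=\|\xi\|^2\le C\|z\|^2$. Summing $z_{ij}=v_{ij}(a_i+a_j')$ over a row or a column yields
\[
|a_i|\le C\Big(\frac{|z_{i+}|}n+\frac{\|z\|}{\sqrt{mn}}\Big),\qquad
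|a'_j|\le C\Big(\frac{|z_{+j}|}m+\frac{\|z\|}{\sqrt{mn}}\Big).
\]
Thus $\E\xi_{ij}^4\le C/m^2$.

Define $q\in\cP_K$ by $q_{ij}=\sigma\{\E(\alpha_i+\beta_j\mid X)\}$. Taylor's theorem gives
\[
|\delta^\pi_{ij}-q_{ij}|\le\Var(\alpha_i+\beta_j\mid X)\le\E(\xi_{ij}^2\mid X),
\]
so $\E\|\delta^\pi-q\|^2\le Cn/m$. Finally, Lemma~\ref{lem:deg} and \eqref{eq:star} give
\[
\|\hp-q\|\le C\|X-q\|_*\le C\|X-\delta^\pi\|_*+C\|\delta^\pi-q\| .
\]
Together with \eqref{eq:marg}, this shows that $\Delta=\E\|\hp-\delta^\pi\|^2\le Cn/m$.
\end{proof}

\subsection*{Appendix C: Proofs for Theorem \ref{thm:stein}}

We will replace $\hp$ by a target $q$ whenever a test accepts $q$, and offset the errors of the test using Proposition~\ref{prop:gain}.

For a convex $L$-Lipschitz function $f$ of independent variables in $[0,1]$, Talagrand (1995) gives $\PP(|f-\operatorname{med}f|\ge t)\le4e^{-t^2/(4L^2)}$. If $f\ge0$, it follows that the median is within $4L$ of $(\E f^2)^{1/2}$. By \eqref{eq:star}, there are therefore absolute constants such that
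\begin{equation}\label{eq:tal}
\PP_p\Big(\big|\,\|X-q\|_*-\{\|p-q\|_*^2+\nu(p)\}^{1/2}\big|\ge t\Big)\le Ce^{-ct^2}.
\end{equation}

\begin{lemma}\label{lem:test}
Fix $K>0$ and $\eta\in(0,1)$. There is $c_1>0$ such that the following holds for all large $n$ and all $3\le m\le n$. For each $q\in\cP_K$ there is a set $E_q$ of networks such that, for $p\in\cP$,
\[
\PP_p(E_q)\ge1-e^{-c_1n}\ \text{ if }\|p-q\|^2\le c_1n,\qquad
\PP_p(E_q)\le e^{-c_1n}\ \text{ if }\|p-q\|^2\ge\eta n .
\]
\end{lemma}

\begin{proof}
Put $z=p-q$ and $m_0=16C_0^2/\eta$, with $C_0$ from Lemma~\ref{lem:deg}.

\emph{Suppose that $m\ge m_0$.} We have $|\nu(p)-\nu(q)|\le2(n/m)^{1/2}\|z\|$. If $\|z\|^2\ge\eta n$, then
\[
\|z\|_*^2+\nu(p)-\nu(q)\ge\|z\|^2\Big(\frac1{C_0}-\frac2{\sqrt{\eta m}}\Big)\ge\frac{\eta n}{2C_0}.
\]
If $\|z\|^2\le c_1n$, the left side is at most $2(c_1+\sqrt{c_1})n$. Take
\[
E_q=\{x:\|x-q\|_*^2\le\nu(q)+\eta n/(4C_0)\}.
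\]
Since $\nu(q)\le n/2$, both claims follow for small $c_1$ from \eqref{eq:tal}, with $t$ a small multiple of $\sqrt n$.

\emph{Suppose that $m<m_0$.} For each row $i$, let $l$ be the next row in cyclic order. Put $r=e^{\alpha_l-\alpha_i}\in[e^{-2K},e^{2K}]$, using the parameters of $q$. Define
\[
U_i(x)=\sum_j(x_{ij}-q_{ij})(x_{lj}-q_{lj}),\qquad
S_i(x)=\sum_j\{rx_{ij}(1-x_{lj})-x_{lj}(1-x_{ij})\},
\]
and $W=\sum_i(|U_i|+|S_i|)$. Under $\PP_p$, the means of $U_i(X)$ and $S_i(X)$ are $U_i(p)$ and $S_i(p)$.

The function $\varphi(t)=rt/(1-t+rt)$ satisfies $\varphi(q_{ij})=q_{lj}$ and $\varphi'\ge e^{-2K}$ on $[0,1]$. Put $\zeta_j=\varphi(p_{ij})-p_{lj}$. The $j$th term of $S_i(p)$ is $(1-p_{ij}+rp_{ij})\zeta_j$. These terms all have weakly the same sign. For finite parameters this holds because the odds ratio of two rows of $p$ does not depend on the column, and it extends to $\cP$ by continuity. Hence $\sum_j|\zeta_j|\le e^{2K}|S_i(p)|$. Also,
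\[
e^{-2K}z_{ij}^2\le z_{ij}\{\varphi(p_{ij})-\varphi(q_{ij})\}\le z_{ij}z_{lj}+|\zeta_j| .
\]
Summing gives the first inequality in
\[
e^{-4K}\|z\|^2\le W(p)\le C\sqrt{m_0n}\,\|z\| .
\]
The second holds because $W(q)=0$ and all the summands are Lipschitz. Take $E_q=\{x:W(x)\le e^{-4K}\eta n/2\}$. Both claims now follow from Hoeffding's inequality, applied to fewer than $2m_0$ sums over independent columns.
\end{proof}

For extreme $p$, the gain in Proposition~\ref{prop:gain} is itself very small, so we need a relative bound on the error probability. For a set $B$ of networks, let $\operatorname{dist}(x,B)$ be the least number of columns of $x$ that must be changed to reach $B$. Put $B^t=\{x:\operatorname{dist}(x,B)\le t\}$.

\begin{lemma}\label{lem:rel}
If $s=t^2/(4n)\ge16$ and $\PP_p(B)\le e^{-2s}$, then $\PP_p(B)\le2e^{-s/2}\PP_p(B^t)$.
\end{lemma}

\begin{proof}
Assume that $B$ is nonempty. Let $f=\frac t{4n}\{t-\operatorname{dist}(X,B)\}_+$, so that $0\le f\le s$, with $f=s$ on $B$. Put $Z=\E(e^f;f>0)$. If $Z>1$, then $\PP_p(B^t)\ge e^{-s}$, and the claim follows.

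Suppose that $Z\le1$, and let $f_j$ be the minimum of $f$ over column $j$. The modified logarithmic Sobolev inequality for product measures [Boucheron et al. (2013), Theorem 6.6] states that
\[
\E(fe^f)-\E e^f\log\E e^f\le\sum_j\E\big[e^f\{e^{-(f-f_j)}+(f-f_j)-1\}\big].
\]
Here $0\le f-f_j\le\frac t{4n}1_{\{f>0\}}$, and $e^{-u}+u-1\le u^2/2$ for $u\ge0$. So the right side is at most $sZ/8$. Since $1\le\E e^f\le1+Z$, we obtain $\E(fe^f)\le(2+s/8)Z\le sZ/4$. It follows that $\E(e^f;f>s/2)\le Z/2$. Therefore
\[
e^s\PP_p(B)\le Z\le2\E(e^f;0<f\le s/2)\le2e^{s/2}\PP_p(B^t).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:stein}]
Constants depend only on $K$ and $\varepsilon$, and $n$ is large. Put
\[
\rho=\sigma(-2K),\qquad\eta=\varepsilon\rho^2/64,\qquad\ell=\lfloor\rho^3n/96\rfloor .
\]
Call $p\in\cP$ \emph{near} if $\|p-q\|^2\le\eta n$ for some $q\in\cT$. At least $n/2$ columns of a near $p$ have all their entries in $[\rho/2,1-\rho/2]$, so $\nu(p)\ge\rho n/8$. By \eqref{eq:chern}, \eqref{eq:tal} and the inequality $\|\hp-p\|^2\ge\|X-p\|_*^2/2$, every near $p$ satisfies
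\begin{equation}\label{eq:near}
R(p,\hp)\ge\frac{\rho n}{16},\qquad\PP_p(\|\hp-p\|^2\le\eta n)\le e^{-c_2n},\qquad\PP_p(X\notin\cA_{3\ell})\le e^{-c_2n}.
\end{equation}

Take $c_1$ and the sets $E_q$ from Lemma~\ref{lem:test}, and assume that $|\cT|\le e^{c_1n/2}$. Order $\cT$ arbitrarily. If $x\in\cA_{3\ell}\cap\bigcup_qE_q$, let $\delta^0(x)$ be the first $q\in\cT$ with $x\in E_q$. Otherwise, let $\delta^0(x)=\hp(x)$.

\emph{Domination.} Fix any $p\in\cP$, and let
\[
B=\{x:\|\delta^0(x)-p\|>\|\hp(x)-p\|\}\subset\cA_{3\ell}.
\]
If $x\in B$, there are two possibilities. Either $x\in E_q$ for some $q\in\cT$ with $\|p-q\|^2>\eta n$, or $p$ is near and $\|\hp(x)-p\|^2\le\eta n$. Lemma~\ref{lem:test} and \eqref{eq:near} give $\PP_p(B)\le e^{-c_3n}$, uniformly in $p$.

Choose $t=\lfloor c_4n\rfloor$, with $c_4$ so small that $t\le\ell$ and $t^2/(2n)\le c_3n$. Then $B^t\subset\cA_{2\ell}$. Since the loss is at most $mn$, Lemma~\ref{lem:rel} gives
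\[
R(p,\delta^0)\le R(p,\hp)+2mn\,e^{-t^2/(8n)}\,\PP_p(\cA_{2\ell}).
\]
Since $m\le n$, Proposition~\ref{prop:gain} gives $R(p,\delta^{(\ell)})\le R(p,\hp)-c_5\PP_p(\cA_{2\ell})$. Define
\[
\omega=2mn\,e^{-t^2/(8n)}/c_5<1,\qquad\delta=(1-\omega)\delta^0+\omega\delta^{(\ell)} .
\]
By convexity, $R(p,\delta)\le R(p,\hp)$ for every $p\in\cP$.

\emph{Risk near the targets.} Suppose that $\|p-q\|^2\le\min(c_1,\eta)n$ for some $q\in\cT$. By Lemma~\ref{lem:test} and \eqref{eq:near}, outside an event of probability at most $e^{-c_6n}$, the estimate $\delta^0(X)$ is a member of $\cT$ within squared distance $\eta n$ of $p$. Hence
\[
R(p,\delta)\le\eta n+mn(e^{-c_6n}+\omega)\le\varepsilon\rho n/16\le\varepsilon R(p,\hp).
\]
If $\cT=\{q\}$, the term $\eta n$ can be replaced by $\|p-q\|^2$. Taking $c$ small enough completes the proof.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

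Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

Berger, J. O. and Srinivasan, C. (1978). Generalized Bayes estimators in multivariate problems. \emph{The Annals of Statistics}, 6:783--801.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Brown, L. D. (1981). A complete class theorem for statistical problems with finite sample spaces. \emph{The Annals of Statistics}, 9:1289--1300.

Brown, L. D., Chow, M., and Fong, D. K. H. (1992). On the admissibility of the maximum-likelihood estimator of the binomial variance. \emph{The Canadian Journal of Statistics}, 20:353--358.

Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. \emph{The Annals of Statistics}, 10:1017--1020.

Haberman, S. J. (1977). Maximum likelihood estimates in exponential response models. \emph{The Annals of Statistics}, 5:815--841.

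Hara, H. and Takemura, A. (2007). Improving on the maximum likelihood estimators of the means in Poisson decomposable graphical models. \emph{Journal of Multivariate Analysis}, 98:410--434.

Iacobucci, D. and Wasserman, S. (1990). Social networks with two sets of actors. \emph{Psychometrika}, 55:707--720.

Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. \emph{The Annals of Mathematical Statistics}, 42:1579--1587.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics}, 1:277--330.

Meeden, G., Geyer, C., Lang, J., and Funo, E. (1998). The admissibility of the maximum likelihood estimator for decomposable log-linear interaction models for contingency tables. \emph{Communications in Statistics -- Theory and Methods}, 27:473--493.

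Peng, P., Qu, L., Wang, Q., Wang, S., and Yan, T. (2025). Maximum likelihood estimation in the sparse Rasch model. arXiv:2501.07770.

Saracco, F., Straka, M. J., Di Clemente, R., Gabrielli, A., Caldarelli, G., and Squartini, T. (2017). Inferring monopartite projections of bipartite networks: an entropy-based approach. \emph{New Journal of Physics}, 19:053022.

Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{The Annals of Mathematical Statistics}, 26:518--522.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proceedings of the Third Berkeley Symposium}, 1:197--206.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205.

Wu, Z., Wang, Q., and Yan, T. (2026). Inference in covariate-adjusted bipartite network models. arXiv:2603.29485.

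Zhang, Y., Qian, X., Qin, H., and Yan, T. (2017). Affiliation networks with an increasing degree sequence. arXiv:1702.01906.

\endgroup
\end{document}
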